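\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[english]{babel}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\ii}{\mathrm i}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spec}{sp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Sharp rates for the spectral distribution of non-Hermitian block
matrices with Toeplitz blocks and real-spectrum symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}

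\begin{document}
\maketitle

\section*{Abstract}

We consider $k\times k$ block matrices with Toeplitz blocks of order $n$ whose
symbol $F$ has real eigenvalues almost everywhere. For $F\in L^p$, $p>1$, the
Wasserstein distance between the eigenvalue distributions of the matrix and of
the symbol is at most $C\|F\|_p^{1-1/k}\omega^{1/k}$, where $\omega$ is the $L^1$
modulus of continuity of $F$ at $1/n$. If $F$ is tridiagonal with real diagonal
and $f_{i,i+1}f_{i+1,i}\ge0$, the exponent $1/k$ can be replaced by $1/2$,
whatever $k$ is. Both exponents are optimal. Both estimates fail for $p=1$, where
we prove a substitute, with exponent $1/k$, for bounded Lipschitz test functions.
For the bounded tridiagonal symbols with uniformly positive off-diagonal entries
studied by Adriani and Tento, the rate is $\omega$ up to logarithms. Their
conjecture, with its cycle condition imposed on cycles of every length, follows
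with an explicit rate. The upper bounds extend to multilevel blocks of different
sizes, provided that the relevant principal submatrices of $F$ have real
eigenvalues.

\medskip
\noindent\textit{Keywords } Block matrices, Toeplitz matrices, Spectral
distribution, Rate of convergence

\section{Introduction}\label{sec:intro}

Let $\{A_n\}_n$ be a matrix-sequence with sizes $d_n\to\infty$, and let
$F=(f_{i,j}):\T\to\C^{k\times k}$ be measurable, where $\T=\R/2\pi\Z$ carries the
normalized Lebesgue measure. One writes $\{A_n\}_n\sim_\lambda F$ when
\begin{equation}\label{eq:distr}
\lim_{n\to\infty}\frac1{d_n}\sum_{j=1}^{d_n}\varphi(\lambda_j(A_n))
=\int_\T\frac1k\sum_{j=1}^k\varphi(\lambda_j(F(\theta)))\,d\theta
\qquad\text{for all }\varphi\in C_c(\C).
\end{equation}
Such a relation allows one to replace a large eigenvalue problem by samples of a
small one, but it does not say how large the resulting error is. We estimate this
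error for the matrices
\begin{equation}\label{eq:An}
\A_n=\begin{bmatrix}
T_n(f_{1,1})&\cdots&T_n(f_{1,k})\\
\vdots&&\vdots\\
T_n(f_{k,1})&\cdots&T_n(f_{k,k})
\end{bmatrix},
\qquad T_n(f)=[\hat f(x-x')]_{x,x'=1}^n,
\end{equation}
where $k\ge2$, $F\in L^1$, and $\hat f(x)$ are the Fourier coefficients of $f$.
We work under one of the following hypotheses, required for almost every $\theta$.
Each implies the next.
\begin{itemize}
\item[(P)] $F(\theta)$ is real and tridiagonal, $\|F(\theta)\|\le M$, and
$f_{i,i+1}(\theta),f_{i+1,i}(\theta)\ge m_0>0$.
\item[(T)] $F(\theta)$ is tridiagonal with real diagonal, and
$f_{i,i+1}(\theta)f_{i+1,i}(\theta)\ge0$.
\item[(R)] The eigenvalues of $F(\theta)$ are real.
\end{itemize}

Adriani and Tento \cite[Theorem 1.1]{AT} proved $\{\A_n\}_n\sim_\lambda F$ under
(P). They symmetrize $\A_n$ approximately by geometric means and then apply the
perturbation theorem of \cite{BS}. They ask about vanishing off-diagonal
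functions, unbounded symbols, multilevel blocks and blocks of different sizes, and
they state a conjecture for symmetrizable symbols in $L^2$. For bounded symbols
and blocks of equal size, \eqref{eq:distr} is known under (R), and more generally
when the essential range of the eigenvalues has empty interior and connected
complement. This is due to Tilli \cite{Ti} in the scalar case and to Donatelli,
Neytcheva and Serra-Capizzano \cite{DNS} in the block case; see also \cite{DG}.
These results give no rate. Blocks of different sizes are treated in \cite{FAS}
for singular values and for Hermitian matrices. Explicit error bounds for scalar
Toeplitz sequences, in the Hermitian and singular value settings, are given in
\cite{Ba}. We know of no earlier rate for the three non-Hermitian classes above.

Let $\mu_n$ and $\mu_F$ be the probability measures against which $\varphi$ is
integrated on the two sides of \eqref{eq:distr}, with $A_n=\A_n$. For
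$0<L\le\infty$ put
\[
W^L(\mu,\nu)=\sup\Big\{\Big|\int\varphi\,d(\mu-\nu)\Big|\ :\
\varphi:\C\to\R\text{ is $1$-Lipschitz},\ |\varphi|\le L\Big\}.
\]
Then $W=W^\infty$ is the Wasserstein distance of order one. We write $\|\cdot\|$
for the spectral norm, $\|F\|_p$ for the $L^p$ norm of $\|F(\cdot)\|$, and
\[
\omega=\omega_n(F)=\sup_{|t|\le1/n}\|F(\cdot+t)-F\|_1 .
\]
This quantity tends to $0$ for every $F\in L^1$. It vanishes only for constant
$F$, in which case $\mu_n=\mu_F$; we exclude that case. Finally, let
$a^\sharp=a/|a|^{1/2}$, with $0^\sharp=0$, and let $F^\sharp$ be obtained from $F$
by replacing each off-diagonal entry $f_{i,j}$ by $f_{i,j}^\sharp$.

Our main result is the following theorem, in which $n\ge1$ is arbitrary.

\begin{thm}\label{thm:main}
\begin{itemize}
\item[(a)] Let $F\in L^p$, $1<p\le\infty$. Put $\ell=2$ under {\rm(T)} and
$\ell=k$ under {\rm(R)}. Then
\[
W(\mu_n,\mu_F)\le C_{k,p}\,\|F\|_p^{1-1/\ell}\,\omega^{1/\ell}.
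\]
\item[(b)] Let $F\in L^1$ satisfy {\rm(R)} and put
$\varepsilon=\|F\|_1^{1-1/k}\omega^{1/k}$. For $0<L<\infty$,
\[
\int|\im\zeta|\,d\mu_n(\zeta)\le C_k\,\varepsilon,\qquad
W^L(\mu_n,\mu_F)\le C_k\,\varepsilon\log(2+L/\varepsilon).
\]
\item[(c)] Under {\rm(P)}, with $C$ depending only on $k$ and $M/m_0$,
\[
\int|\im\zeta|\,d\mu_n(\zeta)\le C\omega\log(2+M/\omega),\qquad
W(\mu_n,\mu_F)\le C\omega\log^2(2+M/\omega).
\]
\item[(d)] Assume {\rm(T)} and let $0<\alpha<1$. If $F^\sharp$ is
$\alpha$-H\"older on $\T$, or has bounded variation, then
$W(\mu_n,\mu_F)\le Cn^{-\alpha}$. Here $C$ depends only on $k$, $\alpha$ and the
corresponding norm of $F^\sharp$.
\end{itemize}
\end{thm}

In particular, $\{\A_n\}_n\sim_\lambda F$ for every integrable symbol with real
eigenvalues. This settles \cite[Conjecture 5.1]{AT}; see
Corollary~\ref{cor:conj}. Under (T) the symbol may be a Jordan block of size $k$
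on a set of positive measure, and yet the exponent in (a) does not depend on $k$.
Part (a) is optimal in the following sense.

\begin{thm}\label{thm:sharp}
Let $k\ge2$.
\begin{itemize}
\item[(a)] There is a non-constant bounded symbol with nonnegative entries
satisfying {\rm(T)} for which $W(\mu_n,\mu_F)\ge c\,\omega_n(F)^{1/2}$ for all
$n$, with $c>0$. There is also one satisfying {\rm(R)}, and even the cycle
condition \eqref{eq:cycle}, for which $W(\mu_n,\mu_F)\ge c\,\omega_n(F)^{1/k}$
for all $n$.
\item[(b)] There are no $\gamma\in(0,1]$ and $C$ such that
$W(\mu_n,\mu_F)\le C\|F\|_1^{1-\gamma}\omega_n(F)^\gamma$ for all $n$ and all
bounded symbols satisfying {\rm(T)}.
\end{itemize}
\end{thm}

The proof does not symmetrize $\A_n$. We bound $|\det(\A_n-z)|$ from above, using
a diagonal scaling of the symbol that depends on $z$ and a family of localized test
vectors. We then show that such a one-sided bound already controls the Wasserstein
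distance. Several ingredients are classical. The study of Toeplitz eigenvalues
through upper bounds for logarithmic potentials goes back to Widom \cite{Wi}.
Lemma~\ref{lem:BL} is an inequality of Berezin--Lieb type \cite{Be,Li}. The
resolvent bound behind the exponent $1/k$ is Henrici's \cite{He}. Our scaling is a
regularized form of the diagonal symmetrizer used in \cite{AT}, in the spirit of
the quasi-symmetrizers of \cite{DS}. The extension of test functions in
Lemma~\ref{lem:pot} imitates almost analytic extensions.

Section~\ref{sec:tools} sets up the multilevel problem with blocks of different
sizes and collects the tools. Section~\ref{sec:main} proves
Theorem~\ref{thm:main} in that generality. Section~\ref{sec:ex} proves
Theorem~\ref{thm:sharp} and applies the estimates to the test cases of \cite{AT}.
Section~\ref{sec:end} lists what remains open.

\section{Preliminary tools: multilevel blocks, windows, logarithmic potentials}
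\label{sec:tools}

\subsection{Multilevel blocks of different sizes}

Fix positive integers $d,n_1,\dots,n_d$ and put $N=n_1\cdots n_d$. A \emph{box}
is a product of intervals of integers. Given nonempty boxes
$\Lambda_1,\dots,\Lambda_k\subset\prod_s\{1,\dots,n_s\}$ and
$F\in L^1(\T^d;\C^{k\times k})$, let
\[
\A=\A(F)=\Big[\,[\hat f_{i,j}(x-x')]_{x\in\Lambda_i,\,x'\in\Lambda_j}\Big]_{i,j=1}^k,
\qquad
\omega=\sup_{|t_s|\le1/n_s}\|F(\cdot+t)-F\|_1 .
\]
Put $I(x)=\{i:x\in\Lambda_i\}$ and let $\mathcal I$ be the family of the nonempty
sets $I(x)$. We write $B_I$ for the principal submatrix of $B$ indexed by $I$,
$J_I:\C^I\to\C^k$ for the inclusion, $\spec B$ for the spectrum, and
$\mathfrak n(B)=\sum_j\delta_{\lambda_j(B)}$. The measures to be compared are
\begin{equation}\label{eq:measures}
\mu_\A=\frac{\mathfrak n(\A)}{kN},\qquad
\mu_F=\frac1{kN}\sum_{x:\,I(x)\ne\emptyset}\ \int_{\T^d}
\mathfrak n\big(F_{I(x)}(\theta)\big)\,d\theta .
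\end{equation}
They have the same mass, which is at most $1$. Hypotheses (P) and (T) are
unchanged. Hypothesis (R) now means that $F_I(\theta)$ has real eigenvalues for
all $I\in\mathcal I$. For $d=1$ and $\Lambda_i=\{1,\dots,n\}$ we recover the
setting of the introduction.

Unless stated otherwise, constants $C$ depend only on $k$, $d$, the exponents in
use and, under (P), on $M/m_0$.

Cutting at the faces of the $\Lambda_i$, we divide $\bigcup_i\Lambda_i$ into at
most $(2k+1)^d$ boxes $\Gamma$, on each of which $I(x)$ is a constant set
$I_\Gamma$. Let $\mathcal H_\Gamma\subset L^2(\T^d;\C^k)$ consist of the
trigonometric polynomials with frequencies in $\Gamma$ whose components outside
$I_\Gamma$ vanish. Let $\Pi_\Gamma$ be the orthogonal projection onto
$\mathcal H_\Gamma$, and let $\mathcal H=\bigoplus_\Gamma\mathcal H_\Gamma$. For
bounded $F$, the matrix $\A(F)$ represents the compression to $\mathcal H$ of
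multiplication by $F$.

\subsection{Windows}

For a nonzero, finitely supported $w:\Z^d\to\R$ put
\[
\|w\|^2=\sum_xw(x)^2,\qquad \check w(t)=\sum_xw(x)e^{\ii x\cdot t},\qquad
K_w=|\check w|^2/\|w\|^2 .
\]
Then $K_w$ is a probability density on $\T^d$.

\begin{lem}\label{lem:windows}
For each box $\Gamma$ there is a finite family of nonzero functions $w$, called
windows, with $\sum_ww^2=\mathbf 1_\Gamma$ and the following properties. Each $w$
has scales $m_s\in[1/4,n_s]$ such that, with $R_w=\prod_sn_s/m_s$,
\begin{equation}\label{eq:kernel}
\|w\|^2\le\frac{CN}{R_w},\qquad
K_w(t)\le C_a\prod_s\frac{m_s}{(1+m_s|t_s|)^{a}}
\quad\big(t\in[-\pi,\pi]^d,\ a>0\big).
\end{equation}
At most $C(j+1)^{d-1}$ windows satisfy $2^j\le R_w<2^{j+1}$.
\end{lem}

\begin{proof}
By taking tensor products and translating, we may assume that $d=1$ and
$\Gamma=\{1,\dots,\lambda-1\}$. Choose an even nonnegative
$\phi\in C_c^\infty((-1,1))$ with $\sum_{j\in\Z}\phi(s-j)^2=1$. Let
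\[
w_j(x)=\phi\Big(\log_2\frac{x}{\lambda-x}-j\Big)\quad(0<x<\lambda),
\qquad m=\lambda2^{-|j|-1},
\]
and let $w_j=0$ elsewhere. The windows $w_j$ and $w_{-j}$ are reflections of each
other. For $j\le0$ we have $w_j(2ms)=\phi(\log_2\frac{s}{1-2^js})$. On the support
of this function, $1/3\le s\le2$ and $1-2^js\ge1/3$. So these functions of $s$
have maximum $1$ and derivatives of each order bounded uniformly in $j$.

Discard the $w_j$ that vanish on $\Z$; the others have $m\ge1/4$. Clearly
$\|w_j\|^2\le Cm$, and summation by parts gives
$|\check w_j(t)|\le C_am(1+m|t|)^{-a}$. If $m$ exceeds an absolute constant, then
$\|w_j\|^2\ge m/C$ and \eqref{eq:kernel} follows. Otherwise $K_{w_j}$ is at most
the number of points in the support of $w_j$, which is bounded, and
\eqref{eq:kernel} follows again. Each interval $[2^i,2^{i+1})$ contains the scales
of at most two windows, which gives the count.
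\end{proof}

From now on $w$ runs over the windows of all the boxes $\Gamma$, and $I=I_\Gamma$
is the index set of the box of $w$. We use a local and a global average:
\[
\av g=\int_{\T^d}g(t)K_w(t-\theta)\,dt,\qquad
\E\,g=\frac1N\sum_w\|w\|^2\int_{\T^d}g(w,\theta)\,d\theta .
\]
The first depends on $(w,\theta)$. The second satisfies $\E1\le1$ and, by
Lemma~\ref{lem:windows},
\begin{equation}\label{eq:Rsum}
\E R_w^\kappa\le C\sum_{j\ge0}(j+1)^{d-1}2^{j(\kappa-1)}\le C_\kappa
\qquad(0\le\kappa<1).
\end{equation}
Define isometries $V=V_{w,\theta}:\C^I\to\mathcal H_\Gamma$ by
$(V\mathbf v)(t)=\check w(t-\theta)J_I\mathbf v/\|w\|$.

\begin{lem}\label{lem:BL}
Every operator $X$ on $\mathcal H$ satisfies $\tr X=N\,\E\tr(V^*XV)$. If $X$ is
positive definite, then $\log\det X\le N\,\E\log\det(V^*XV)$.
\end{lem}

\begin{proof}
Since $\int w(x)w(x')e^{-\ii(x-x')\cdot\theta}d\theta=w(x)^2\delta_{x,x'}$, the
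operator $N\,\E\,VV^*$ is the identity of $\mathcal H$. This gives the first
claim. Apply it to $\log X$. Jensen's inequality, used for each vector of an
orthonormal eigenbasis of $V^*XV$, gives
$\tr V^*(\log X)V\le\log\det(V^*XV)$.
\end{proof}

\subsection{From logarithmic potentials to the Wasserstein distance}

Write $U^\mu(z)=\int\log|z-\zeta|\,d\mu(\zeta)$ and $x^+=\max(x,0)$.

\begin{lem}\label{lem:pot}
Let $\mu,\nu$ be compactly supported positive measures on $\C$ with the same
mass, at most $1$, and with $\int\zeta\,d\mu=\int\zeta\,d\nu$. Put
$u=U^\mu-U^\nu$. Let $\eta=\eta(w,\theta)>0$ be bounded, and assume that for all
$y\ne0$
\begin{equation}\label{eq:pothyp}
\int_\R u^+(x+\ii y)\,dx+\int(|\im\zeta|-|y|)^+d\nu
\le C\,\E\min\Big(\eta,\frac{\eta^2}{|y|}\Big).
\end{equation}
Then $\int|\im\zeta|\,d\mu\le C\,\E\eta$, and for all $h>0$ and $0<L\le\infty$
\begin{equation}\label{eq:potconcl}
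W^L(\mu,\nu)\le Ch+C\,\E\Big[\eta\log\Big(2+\frac{\min(\eta,L)}h\Big)\Big].
\end{equation}
\end{lem}

\begin{proof}
Equality of the masses and of the means gives $u(z)=O(|z|^{-2})$ at infinity. As
$T\to\infty$,
\[
\int_{-T}^T\big(\log|x+\ii y-\zeta|-\log|x|\big)\,dx\to\pi|y-\im\zeta|,
\]
uniformly for bounded $\zeta$. Using the masses and the means again, we get
\[
\int_\R u(x+\ii y)\,dx=2\pi\int(\im\zeta-y)^+\,d(\mu-\nu)\qquad(y>0),
\]
and the symmetric formula for $y<0$. Combine this with \eqref{eq:pothyp}. Letting
$y\to0^\pm$ gives $\int|\im\zeta|\,d(\mu+\nu)\le C\,\E\eta$. Since $|u|=2u^+-u$,
we also obtain
\begin{equation}\label{eq:line}
\int_\R|u(x+\ii y)|\,dx\le C\,\E\min(\eta,\eta^2/|y|).
\end{equation}

Let $\varphi$ be $1$-Lipschitz with $|\varphi|\le L$. Fix a smooth probability
density $\phi$ supported in $(-1,1)$, and put
\[
\Theta(x,b)=\int_\R\varphi(v)\,\frac1b\,\phi\Big(\frac{v-x}b\Big)dv,\qquad
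\psi(x+\ii y)=\Theta(x,b),\quad b=\sqrt{y^2+h^2}.
\]
Then $|\psi-\varphi|\le2|y|+h$. A derivative of order $j\in\{1,2\}$ of the kernel
with respect to $(x,b)$ has integral zero, is supported in $|v-x|\le b$, and has
$L^1$ norm at most $Cb^{-j}$. Subtracting $\varphi(x)$ from $\varphi(v)$, we see
that the same derivative of $\Theta$ is at most $Cb^{-j}\min(b,L)$. As $|b'|\le1$
and $|b''|\le1/b$, the gradient of $\psi$ is bounded and its Laplacian satisfies
$|\nabla^2\psi|\le Cb^{-2}\min(b,L)$.

We have $\nabla^2u=2\pi(\mu-\nu)$ in the sense of distributions. Hence
$2\pi\int\psi\,d(\mu-\nu)=\iint u\,\nabla^2\psi\,dx\,dy$, because the error caused
by a smooth cutoff at $|z|\approx T$ is $O(1/T)$. By \eqref{eq:line},
\[
\Big|\int\varphi\,d(\mu-\nu)\Big|\le2h+C\,\E\eta
+C\,\E\int_\R\frac{\eta}{\sqrt{y^2+h^2}}
\min\Big(1,\frac{\min(\eta,L)}{|y|}\Big)dy .
\]
The last integral is at most $C\eta\log(2+\min(\eta,L)/h)$.
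\end{proof}

\section{Proof of the main result}\label{sec:main}

We treat the three hypotheses together. Let $\mathcal C$ be the set of matrices
allowed by the hypothesis in force. Let $\mathcal V$ be the space of complex
tridiagonal matrices under (P) and (T), and let $\mathcal V=\C^{k\times k}$ under
(R). For $B\in\mathcal C$ and $A\in\mathcal V$ define
\[
D(B,A)=\|A-B\|+
\begin{cases}
0&\text{under (P)},\\
\|B\|^{1/2}\max_{i\ne j}|a_{i,j}^\sharp-b_{i,j}^\sharp|&\text{under (T)},\\
\|B\|^{1-1/k}\|A-B\|^{1/k}&\text{under (R)}.
\end{cases}
\]
For $a,b\in\C$ and $\Delta=|a^\sharp-b^\sharp|$ we have
\begin{equation}\label{eq:sqrt}
\Delta^2/2\le|a-b|\le\Delta\,(2|b|^{1/2}+\Delta).
\end{equation}
Indeed, with $u=a^\sharp$ and $v=b^\sharp$ we have $a-b=(u-v)|u|+v(|u|-|v|)$,
which gives the upper bound. The lower bound follows from
\[
2\re\big[(a-b)\overline{(u-v)}\big]
=(|u|+|v|)\big(\Delta^2+(|u|-|v|)^2\big)\ge\Delta^3 .
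\]
Consequently, with $\gamma=1,\ 1/2,\ 1/k$ under (P), (T), (R) respectively,
\begin{equation}\label{eq:Dbound}
D(B,A)\le C\|A-B\|^\gamma\,(\|B\|+\|A-B\|)^{1-\gamma}.
\end{equation}

For $z\in\C$ and $B\in\mathcal C$ put
\[
\Sigma(B)=\bigcup_{I\in\mathcal I}\spec B_I\subset\R,\qquad
\rho(B)=\dist(z,\Sigma(B)).
\]
We fix $\sigma=0$ under (P) and (R), and any $\sigma\in(0,1]$ under (T).

The first lemma provides a scaling that controls the resolvent and varies
moderately with the matrix.

\begin{lem}\label{lem:scaling}
There are positive diagonal matrices $S(B,r)$, depending continuously on
$B\in\mathcal C$ and $r>0$, with the following properties. Let
$B,B'\in\mathcal C$, $A\in\mathcal V$, $I\in\mathcal I$ and $h>0$. Assume that
$\rho=\rho(B)>0$, and put $S=S(B,\rho)$.
\begin{itemize}
\item[(i)] The matrix $Z=S(A-B)J_I(B_I-z)^{-1}S_I^{-1}$ satisfies
$\|Z\|\le C(\delta+\delta^k)$, where $\delta=D(B,A)/\rho$.
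\item[(ii)] The matrix $G=S(B',\rho(B')+h)S^{-1}$ satisfies
$\|\log G\|\le C\log(1+\delta')$, where
$\delta'=h\,(1+D(B,B')/h)^{1+\sigma}/\rho$.
\end{itemize}
\end{lem}

\begin{proof}
Under (P) and (R) let $S(B,r)$ be the identity, so that (ii) is trivial. Under
(P), $B$ is symmetrized by a diagonal similarity with condition number at most
$(M/m_0)^{(k-1)/2}$. Hence $\|(B_I-z)^{-1}\|\le C/\rho$. Under (R), the strictly
triangular part of a Schur form of $B_I$ has norm at most $2\|B\|$, and a finite
Neumann series gives
\[
\|(B_I-z)^{-1}\|\le\sum_{j<k}\frac{(2\|B\|)^j}{\rho^{j+1}}
\le C\Big(\frac1\rho+\frac{\|B\|^{k-1}}{\rho^k}\Big).
\]
In both cases (i) follows.

Assume (T), and let $i,j$ denote indices with $|i-j|=1$. Put
\[
\beta_{i,j}=r+4\|B\|^{1/2}|b_{i,j}|^{1/2},\qquad s_1=1,\quad
s_{i+1}=s_i\,\frac{\beta_{i,i+1}}{\beta_{i+1,i}},\qquad S(B,r)=\diag(s_i).
\]
Conjugation by this matrix multiplies the entry $(i,j)$ by
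$\beta_{j,i}/\beta_{i,j}$. Let $H=H(B)$ be the tridiagonal matrix with the same
diagonal as $B$ and with $h_{i,j}=b_{i,j}^\sharp|b_{j,i}|^{1/2}$. It is Hermitian,
and $h_{i,j}h_{j,i}=b_{i,j}b_{j,i}$. So $H_I$ and $B_I$ have the same
characteristic polynomial.

Take $r=\rho$, $u=|b_{i,j}|^{1/2}$ and $v=|b_{j,i}|^{1/2}$. Since
$|u-v|\le\|B\|^{1/2}$,
\[
|(SBS^{-1}-H)_{i,j}|=\frac{\rho\,u\,|u-v|}{\rho+4\|B\|^{1/2}u}\le\frac\rho4 .
\]
Thus $\|SBS^{-1}-H\|\le\rho/2$, and so
$\|S_I(B_I-z)^{-1}S_I^{-1}\|\le2/\rho$. Next let $D=D(B,A)$ and
$\Delta=|a_{i,j}^\sharp-b_{i,j}^\sharp|$. By \eqref{eq:sqrt} and
$\beta_{j,i}\le\rho+4\|B\|$,
\[
|a_{i,j}-b_{i,j}|\frac{\beta_{j,i}}{\beta_{i,j}}
\le D+4\|B\|\,\frac{2u\Delta+\Delta^2}{\rho+4\|B\|^{1/2}u}
\le3D+\frac{4D^2}\rho .
\]
Hence $\|S(A-B)S^{-1}\|\le7D+8D^2/\rho$, which proves (i).

For (ii), let $D=D(B,B')$ and
$\Delta=\max_{i\neq j}|(b'_{i,j})^\sharp-b_{i,j}^\sharp|$. By \eqref{eq:sqrt}, the
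off-diagonal entries of $H(B')-H(B)$ are at most
$\Delta(2\|B\|^{1/2}+\Delta)\le2D$ in modulus. So $\|H(B')-H(B)\|\le5D$, and
Weyl's inequality gives $|\rho(B')-\rho|\le5D$. Moreover
\[
\Big|\|B'\|^{1/2}|b'_{i,j}|^{1/2}-\|B\|^{1/2}|b_{i,j}|^{1/2}\Big|
\le\big|\|B'\|-\|B\|\big|+\|B\|^{1/2}\Delta\le D .
\]
Let $\beta$ be the number $\beta_{i,j}$ for $(B,\rho)$, and let $\beta'$ be the
same number for $(B',\rho(B')+h)$. We have shown that
\[
|\beta'-\beta|\le9(D+h),\qquad\text{while}\qquad\beta\ge\rho,\quad\beta'\ge h .
\]
If $18(D+h)\le\rho$, then
$|\log(\beta'/\beta)|\le18(D+h)/\rho\le C\log(1+\delta')$. Otherwise
$18\delta'>(1+D/h)^\sigma\ge1$, and
\[
\beta'/\beta\le1+9\delta',\qquad
\beta/\beta'\le1+9(1+D/h)\le1+9(18\delta')^{1/\sigma}.
\]
Again $|\log(\beta'/\beta)|\le C\log(1+\delta')$. Summing over $i,j$ proves (ii).
\end{proof}

\begin{cor}\label{cor:pair}
Let $B\in\mathcal C$, $I\in\mathcal I$ and $\eta>0$. Let $A(t)\in\mathcal V$
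satisfy $\av{D(B,A)^k}\le\eta^k$. Then the eigenvalues of $B_I$ and $\av A_I$ can
be paired so that paired eigenvalues differ by at most $C\eta$. In particular,
for a single $A\in\mathcal V$, the eigenvalues of $B_I$ and $A_I$ can be paired
within $CD(B,A)$.
\end{cor}

\begin{proof}
With $Z_I=J_I^*Z$ we have, for $0\le s\le1$,
\begin{equation}\label{eq:detid}
\det\big(B_I+s(\av A_I-B_I)-z\big)=\det(B_I-z)\det(1+s\av{Z_I}).
\end{equation}
By Lemma~\ref{lem:scaling}(i), $\|\av{Z_I}\|\le1/2$ when $\rho(B)\ge C\eta$. So
along this segment the eigenvalues stay in the union of the discs of radius
$C\eta$ centered at the points of $\Sigma(B)$. There are at most $k2^k$ discs, so
each component of the union has diameter at most $C'\eta$. By continuity, the
number of eigenvalues in a component does not depend on $s$.
\end{proof}

The next proposition is the central step. It bounds the spectral error by the
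local oscillation of the symbol.

\begin{prop}\label{prop:key}
There is $P\ge2k$, depending only on $k$ and $\sigma$, with the following
property. Let $F_0$ and $F_1$ be bounded measurable symbols with values in
$\mathcal C$ and $\mathcal V$ respectively, and let $\A=\A(F_1)$ and $h>0$. For
each $(w,\theta)$ put $B=F_0(\theta)$ and
\[
D_*(t)=D(B,F_0(t))+D(B,F_1(t)),\qquad \xi=\av{D_*^P}^{1/P},\qquad
\eta=h\,(1+\xi/h)^{1+\sigma}.
\]
Then $\int|\im\zeta|\,d\mu_\A\le C\,\E\eta$, and for $0<L\le\infty$
\[
W^L(\mu_\A,\mu_{F_0})\le Ch
+C\,\E\Big[\eta\log\Big(2+\frac{\min(\eta,L)}h\Big)\Big].
\]
\end{prop}

\begin{proof}
\emph{Step 1: localization of the determinant.} Fix $z\notin\R\cup\spec\A$ and put
$\tilde S(t)=S(F_0(t),\rho(F_0(t))+h)$. This function and its inverse are
bounded. Let $X_\Gamma$ be the compression of multiplication by $\tilde S^{-2}$ to
$\mathcal H_\Gamma$, and put
\[
X=\bigoplus_\Gamma X_\Gamma,\qquad Y=(\A-z)^*X^{-1}(\A-z).
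\]
Since $|\det(\A-z)|^2=\det X\det Y$, Lemma~\ref{lem:BL} gives
\begin{equation}\label{eq:loc}
\log|\det(\A-z)|\le N\,\E\Psi,\qquad
\Psi=\tfrac12\log\det(V^*XV)+\tfrac12\log\det(V^*YV).
\end{equation}

Fix $(w,\theta)$, let $\Gamma$ be the box of $w$, and write $A=F_1(t)$. Clearly
$V^*XV=\langle\tilde S_I^{-2}\rangle$. For $g\in L^2(\T^d;\C^k)$ and any box
$\Gamma'$, the Cauchy--Schwarz inequality gives
\[
(X_{\Gamma'}^{-1}\Pi_{\Gamma'}g,\Pi_{\Gamma'}g)
=\sup_{0\ne f\in\mathcal H_{\Gamma'}}\frac{|(g,f)|^2}{\|\tilde S^{-1}f\|_2^2}
\le\|J_{I_{\Gamma'}}^*\tilde Sg\|_2^2 .
\]
For $\Gamma'=\Gamma$ we apply this to $g=(A-z)V\mathbf v$. For $\Gamma'\ne\Gamma$
we apply it to $g=(A-B)V\mathbf v$. This is allowed because $(B-z)V\mathbf v$ has
its frequencies in $\Gamma$, so that it is annihilated by $\Pi_{\Gamma'}$. Summing
over $\Gamma'$, we obtain
\begin{equation}\label{eq:Y}
V^*YV\le\av{(A_I-z)^*\tilde S_I^2(A_I-z)}
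+C\av{J_I^*(A-B)^*\tilde S^2(A-B)J_I}.
\end{equation}

\emph{Step 2: the local estimate.} Let $\rho=\rho(B)$, $S=S(B,\rho)$ and
$G=\tilde S(t)S^{-1}$. Let $Z=Z(t)$ be as in Lemma~\ref{lem:scaling}(i), and put
$Z_I=J_I^*Z$ and $Q=(B_I-z)^{-1}S_I^{-1}$. The positive definite matrix
\[
\mathcal M=(S_IV^*XVS_I)\oplus(Q^*V^*YVQ)
\]
has size $2|I|$, and
\[
\Psi=\log|\det(B_I-z)|+\tfrac12\log\det\mathcal M .
\]
We have $\tilde S_I(A_I-z)Q=G_I(1+Z_I)$ and $\tilde S(A-B)J_IQ=GZ$. Therefore
\eqref{eq:Y} gives, with $\|\cdot\|_\HS$ the Frobenius norm,
\[
\tr\mathcal M\le\av{\|G_I^{-1}\|_\HS^2+\|G_I(1+Z_I)\|_\HS^2+C\|GZ\|_\HS^2}.
\]
The first two terms inside the average add up to
\[
2|I|+2\re\tr Z_I+\|G_I-G_I^{-1}\|_\HS^2+2\re\tr\big((G_I^2-1)Z_I\big)
+\|G_IZ_I\|_\HS^2 .
\]
Put $\delta(t)=h(1+D_*(t)/h)^{1+\sigma}/\rho$. By Lemma~\ref{lem:scaling},
\[
\|Z\|\le C(\delta+\delta^k),\qquad \|G^{\pm1}-1\|\le(1+\delta)^C-1 ,
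\]
where the exponent $C$ depends only on $k$ and $\sigma$. So, for a suitable
$P\ge2k$, all the terms other than $2|I|+2\re\tr Z_I$ are bounded by
$C(\delta^2+\delta^{P/2})$. Let $\tau=\eta/\rho$. Since $\sigma\le1$, Minkowski's
inequality gives $\av{\delta^{P/2}}\le\tau^{P/2}$. Hence
\begin{equation}\label{eq:trM}
\tr\mathcal M\le2|I|+2\re\tr\av{Z_I}+C(\tau^2+\tau^{P/2}),\qquad
\|\av{Z_I}\|\le C(\tau+\tau^k).
\end{equation}
Put $\bar A=\av A_I=V^*\A V$. We claim that, if $z\notin\spec\bar A$,
\begin{equation}\label{eq:local}
\Psi\le\log|\det(\bar A-z)|
+C\sum_{\zeta\in\Sigma(B)\cup\spec\bar A}
\log\Big(1+\frac{\eta^2}{|z-\zeta|^2}\Big).
\end{equation}
Note that the sum is at least $\log(1+\tau^2)$. Choose a constant
$\tau_0\in(0,1)$ such that $\|\av{Z_I}\|\le1/2$ whenever $\tau\le\tau_0$.

If $\tau\le\tau_0$, then $\log x\le x-1$ and \eqref{eq:trM} give
\[
\tfrac12\log\det\mathcal M\le\re\tr\av{Z_I}+C\tau^2
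\le\log|\det(1+\av{Z_I})|+C'\tau^2 .
\]
Now \eqref{eq:local} follows from \eqref{eq:detid} with $s=1$.

If $\tau>\tau_0$, then the inequality of arithmetic and geometric means and
\eqref{eq:trM} give $\log\det\mathcal M\le C\log(1+\tau^2)$. Since $\xi\le\eta$,
Corollary~\ref{cor:pair} applies, and it gives
\[
\log\frac{|\det(B_I-z)|}{|\det(\bar A-z)|}
\le\sum_j\log\Big(1+\frac{C\eta}{|z-\lambda_j(\bar A)|}\Big)
\le C'+\sum_j\log\Big(1+\frac{\eta^2}{|z-\lambda_j(\bar A)|^2}\Big).
\]
The constant $C'$ is at most a constant multiple of $\log(1+\tau^2)$. This proves
\eqref{eq:local}.

\emph{Step 3: integration.} Let $\nu=k^{-1}\E\,\mathfrak n(\bar A)$. This measure
has compact support. By the trace identity of Lemma~\ref{lem:BL}, it has the same
mass and mean as $\mu_\A$. Also $\mu_{F_0}=k^{-1}\E\,\mathfrak n(B_I)$, because the
numbers $\|w\|^2$ of one box add up to its cardinality. By
Corollary~\ref{cor:pair},
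\[
W(\nu,\mu_{F_0})\le C\,\E\eta,
\]
and every $\zeta$ in \eqref{eq:local} satisfies $|\im\zeta|\le C\eta$. For such
$\zeta$ and $b=|y-\im\zeta|$,
\[
\int_\R\log\Big(1+\frac{\eta^2}{|x+\ii y-\zeta|^2}\Big)dx
=2\pi\big(\sqrt{\eta^2+b^2}-b\big)\le C\min\Big(\eta,\frac{\eta^2}{|y|}\Big),
\]
and $(|\im\zeta|-|y|)^+$ obeys the same bound. By Fubini's theorem,
\eqref{eq:local} may be inserted in \eqref{eq:loc} for almost every $z$ on each
line $\im z=y\ne0$. This gives \eqref{eq:pothyp} for $\mu=\mu_\A$, and
Lemma~\ref{lem:pot} completes the proof.
\end{proof}

It remains to choose $F_0$ and $F_1$ for a rough symbol. The matrix $\A(F)$
involves only low frequencies of $F$, so $F$ can be smoothed without changing it.
Smoothing may take the values out of $\mathcal C$, which is why two symbols are
needed.

\begin{lem}\label{lem:osc}
Let $F\in L^1$ take values in $\mathcal C$ almost everywhere, and let $P\ge2$.
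There are bounded symbols $F_0$ and $F_1$, with values in $\mathcal C$ and
$\mathcal V$, such that $\A(F_1)=\A(F)$ and $\|F-F_0\|_1\le C\omega$. Moreover,
with $B=F_0(\theta)$, the function
\[
e_w(\theta)=\av{(\|F_0(t)-B\|+\|F_1(t)-B\|)^P}^{1/P}
\]
satisfies, for $1\le p\le2$,
\[
\|e_w\|_1\le CR_w\,\omega,\qquad
\|F_0\|_p+\|e_w\|_p\le CR_w^{1/p-1/P}\|F\|_p .
\]
\end{lem}

\begin{proof}
We extend all functions periodically. For $c\in\Z^d$ let
$Q_c=\prod_s[2\pi c_s/n_s,2\pi(c_s+1)/n_s)$, a cell of normalized measure $1/N$,
and let $Q_c^*$ be the union of $Q_c$ and its neighbors. We identify periodic
sequences indexed by $c$ with step functions. Choose, periodically in $c$, points
$\theta_c\in Q_c$ such that $B_c=F(\theta_c)\in\mathcal C$ and
\[
v_c:=N\int_{Q_c^*}\|F(t)-B_c\|\,dt
\le N^2\int_{Q_c}\int_{Q_c^*}\|F(t)-F(s)\|\,dt\,ds .
\]
Let $F_0=B_c$ on $Q_c$. Averaging over $c$ gives
$\|F-F_0\|_1\le\|v\|_1\le C\omega$. Also
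$v_c+\|B_c\|\le CN\int_{Q_c^*}\|F\|$, so that $\|v\|_p+\|F_0\|_p\le C\|F\|_p$. For
adjacent cells,
\begin{equation}\label{eq:adj}
\|B_c-B_{c'}\|\le v_c+v_{c'} .
\end{equation}

Take $\phi\in C_c^\infty(\R)$ equal to $1$ on $[-1,1]$. Let $\Phi$ have the Fourier
coefficients $\prod_s\phi(x_s/n_s)$, and put $F_1=\Phi*F$. Then $F_1$ takes values
in $\mathcal V$ and $\A(F_1)=\A(F)$. Summation by parts gives
$|\Phi(t)|\le CN\prod_s(1+n_s|t_s|)^{-3}$ on $[-\pi,\pi]^d$. Write
$[j]_r=\prod_s(1+|j_s|/r_s)$, and $[j]$ when all $r_s=1$. Since $\int\Phi=1$, on
$Q_c$ we have
\[
\|F_1-B_c\|\le g_c:=C\sum_{j\in\Z^d}[j]^{-3}\big(v_{c+j}+\|B_{c+j}-B_c\|\big).
\]
Thus $\|g\|_p\le C\|F\|_p$. By \eqref{eq:adj}, the mean over $c$ of
$\|B_{c+j}-B_c\|$ is at most $2[j]\,\|v\|_1$. Hence $\|g\|_1\le C\omega$.

Fix $w$, and put $r_s=n_s/m_s\ge1$ and $R=R_w=\prod_sr_s$. Then
$\sum_j[j]_r^{-2}\le CR$. By \eqref{eq:kernel}, every step function $f\ge0$
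satisfies, for $\theta\in Q_c$,
\begin{equation}\label{eq:step}
\av{f^P}\le\frac CR\sum_j[j]_r^{-2P-2}f_{c+j}^P .
\end{equation}
Raise this to the power $p/P\le1$, use subadditivity and average over $c$. This
gives
\begin{equation}\label{eq:stepp}
\big\|\av{f^P}^{1/P}\big\|_p\le CR^{1/p-1/P}\|f\|_p .
\end{equation}
Now $e_w\le2\av{\|F_0-B\|^P}^{1/P}+\av{g^P}^{1/P}$. So the $L^p$ bound follows
from \eqref{eq:stepp} with $f=\|F_0(\cdot)\|$ and with $f=g$.

In the $L^1$ bound, the term with $g$ is at most $CR\omega$ by \eqref{eq:stepp}.
For the other term, apply \eqref{eq:adj} along a monotone lattice path from $c$ to
$c+j$:
\[
\|B_{c+j}-B_c\|\le2\sum_{j':\,|j'_s|\le|j_s|}v_{c+j'}
\le2[j]_r^2\sum_{j'}[j']_r^{-2}v_{c+j'} .
\]
By \eqref{eq:step},
$\av{\|F_0-B\|^P}^{1/P}\le C\sum_{j'}[j']_r^{-2}v_{c+j'}$. The mean of the
right-hand side is at most $CR\|v\|_1\le CR\omega$.
\end{proof}

We can now prove the general form of Theorem~\ref{thm:main}.

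\begin{thm}\label{thm:general}
In the setting of Section~\ref{sec:tools}, Theorem~\ref{thm:main} holds for the
measures \eqref{eq:measures}, with constants that may also depend on $d$ and with
the following changes. In {\rm(c)}, the logarithms have the powers $d$ and $d+1$.
In {\rm(d)}, $n$ stands for $\min_sn_s$, and the case of bounded variation is
asserted only for $d=1$.
\end{thm}

\begin{proof}
We first record a consequence of Proposition~\ref{prop:key}. Let $q>1$, and under
(T) take $\sigma=\min(1,(q-1)/2)$. Then $1+\sigma<q$, so
$\eta\log(2+\eta/h)\le Ch(1+\xi/h)^q$. Therefore
\begin{equation}\label{eq:Lq}
\E\xi^q\le Ch^q\quad\Longrightarrow\quad W(\mu_\A,\mu_{F_0})\le C'h .
\end{equation}

For (a), (b) and (c) we take $F_0$ and $F_1$ from Lemma~\ref{lem:osc}, with the
exponent $P$ of Proposition~\ref{prop:key}. Corollary~\ref{cor:pair},
\eqref{eq:Dbound} and H\"older's inequality give
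\begin{equation}\label{eq:F0F}
W(\mu_{F_0},\mu_F)\le C\int D(F_0(\theta),F(\theta))\,d\theta
\le C\|F\|_1^{1-\gamma}\omega^\gamma .
\end{equation}
By \eqref{eq:Dbound} and H\"older's inequality for $\av{\cdot}$, we also have
$\xi\le Ce_w^\gamma(\|F_0(\theta)\|+e_w)^{1-\gamma}$.

Suppose that $\gamma<1$ and $1\le p\le2$. Define
\[
\frac1q=\gamma+\frac{1-\gamma}p,\qquad
\varepsilon_p=\|F\|_p^{1-\gamma}\omega^\gamma .
\]
H\"older's inequality in $\theta$ and Lemma~\ref{lem:osc} give
$\|\xi(w,\cdot)\|_q\le CR_w^{1/q-(1-\gamma)/P}\varepsilon_p$. The $q$-th power of
this bound contains $R_w$ with an exponent strictly less than $1$. Hence, by
\eqref{eq:Rsum},
\begin{equation}\label{eq:moment}
\E\xi^q\le C\varepsilon_p^q .
\end{equation}

(a) We may assume that $p\le2$, since $\|F\|_2\le\|F\|_p$ for $p\ge2$. As $p>1$,
we have $q>1$. Apply \eqref{eq:Lq} with $h=\varepsilon_p$ and add \eqref{eq:F0F}.

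(b) Here $p=q=1$ and $\sigma=0$, so $\eta=h+\xi$. With $h=\varepsilon$,
\eqref{eq:moment} gives $\E\eta\le C\varepsilon$. Proposition~\ref{prop:key} and
\eqref{eq:F0F} give both estimates.

(c) Here $\gamma=1$, $\sigma=0$ and $\xi\le Ce_w$. Lemmas~\ref{lem:windows} and
\ref{lem:osc} give
\[
\E\xi\le C\sum_{j\ge0}(j+1)^{d-1}\min(\omega,2^{-j/P}M)\le Ch,\qquad
h=\omega\log^d(2+M/\omega).
\]
The measures $\mu_\A$ and $\mu_{F_0}$ are supported in $|z|\le M$, so $W=W^M$ for
this pair. Apply Proposition~\ref{prop:key} with $L=M$ and add \eqref{eq:F0F}.

(d) Now $F$ is bounded and we take $F_0=F_1=F$. Constants may depend on the norm
of $F^\sharp$. By \eqref{eq:sqrt},
$D(F(\theta),F(t))\le C\|F^\sharp(t)-F^\sharp(\theta)\|$. Choose $q>1$ with
$\alpha q<1$.

In the H\"older case, \eqref{eq:kernel} gives
$\xi\le C\max_sm_s^{-\alpha}\le CR_w^\alpha n^{-\alpha}$. Hence
$\E\xi^q\le Cn^{-\alpha q}$ by \eqref{eq:Rsum}.

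In the case of bounded variation, let $\vartheta$ be the variation measure of
$F^\sharp$ on $\T$, and let $m$ be the scale of $w$. With distances taken on $\T$,
\[
\|F^\sharp(t)-F^\sharp(\theta)\|
\le(1+m|t-\theta|)^2\int_\T(1+m|s-\theta|)^{-2}\,d\vartheta(s).
\]
Thus $\xi\le C$ and $\|\xi(w,\cdot)\|_1\le C/m$. There are at most $C\log(2n)$
windows, and $\|w\|^2\le Cm$. So
$\E\xi^q\le C\log(2n)/n\le Cn^{-\alpha q}$.

In both cases we conclude by \eqref{eq:Lq} with $h=n^{-\alpha}$.
\end{proof}

\begin{cor}\label{cor:conj}
Let $F\in L^1(\T;\C^{k\times k})$ have real entries, nonnegative off the diagonal.
Assume that, for every $r$ and every cycle $i_1,\dots,i_r,i_{r+1}=i_1$,
\begin{equation}\label{eq:cycle}
\prod_{l=1}^rf_{i_l,i_{l+1}}=\prod_{l=1}^rf_{i_{l+1},i_l}
\qquad\text{almost everywhere}.
\end{equation}
Then $\{\A_n\}_n\sim_\lambda F$. If $F\in L^2$, then
$W(\mu_n,\mu_F)\le C_k\|F\|_2^{1-1/k}\omega_n(F)^{1/k}$.
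\end{cor}

\begin{proof}
Let $\tilde F$ be the real symmetric matrix with the same diagonal as $F$ and with
off-diagonal entries $(f_{i,j}f_{j,i})^{1/2}$. By \eqref{eq:cycle}, the matrices
$F$ and $\tilde F$ have the same product along each cycle. Decomposing
permutations into cycles, we get $\det(F_I-z)=\det(\tilde F_I-z)$ for every $I$.
So (R) holds, and parts (a) and (b) of Theorem~\ref{thm:main} apply. Finally,
$\omega_n(F)\to0$, and compactly supported Lipschitz functions are uniformly dense
in $C_c(\C)$.
\end{proof}

If $T_n(f)$ is positive definite for all $n$, then $f\ge0$ almost everywhere. So
the corollary contains \cite[Conjecture 5.1]{AT}. We read the cycle condition
there as referring to cycles of all lengths, as in the symmetrization criterion
that motivates it. The proof also shows that such symbols satisfy (R) for every
choice of the boxes $\Lambda_i$, so Theorem~\ref{thm:general} applies to them.

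\section{Examples and optimality}\label{sec:ex}

In this section $d=1$ and all the blocks have order $n$.

\subsection{The exponents $1/2$ and $1/k$}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Let $q_j=2^{j^2}$ for $j\ge0$. For $j\ge1$ let $E_j$ be the set of $\theta$ for
which the fractional part of $q_j\theta/2\pi$ is less than $2^{-j-2}$. Let $\chi$
be the indicator function of $\bigcup_{j\ge1}E_j$, so that $0<\int\chi\le1/4$. For
$\ell\in\{2,k\}$ define $F$ by
\[
f_{i,i+1}=1-\chi\quad(1\le i<\ell),\qquad f_{\ell,1}=\chi,
\]
all other entries being zero. Every cycle product vanishes. Hence \eqref{eq:cycle}
holds and $\mu_F=\delta_0$. For $\ell=2$ the symbol satisfies (T).

Let $s_1,\dots,s_n\in[0,1]$ be the eigenvalues of $T_n(\chi)$. Diagonalizing this
matrix, we see that the eigenvalues of $\A_n$ are the $\ell$-th roots of the
numbers $s_i(1-s_i)^{\ell-1}$, together with zeros. Therefore
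\[
W(\mu_n,\mu_F)=\frac\ell{kn}\sum_{i=1}^ns_i^{1/\ell}(1-s_i)^{1-1/\ell}.
\]
Let $q_{j-1}\le n<q_j$. The Fourier coefficients of $\mathbf 1_{E_j}$ vanish
outside $q_j\Z$, so $T_n(\chi)\ge T_n(\mathbf 1_{E_j})=2^{-j-2}I_n$. The mean of
the $s_i$ is at most $1/4$, so at least half of them are at most $1/2$. It follows
that $W(\mu_n,\mu_F)\ge c\,2^{-j/\ell}$. On the other hand,
\[
\omega_n(F)=\omega_n(\chi)\le\sum_{i\ge1}\min\Big(\frac{q_i}n,\,2^{-i-1}\Big)
\le C2^{-j}.\qedhere
\]
\end{proof}

The powers in parts (c) and (d) of Theorem~\ref{thm:main} cannot be raised either.
Let $F=B+\epsilon\cos(n\theta)I_k$, where $B$ is a constant matrix satisfying (P)
and $\epsilon>0$ is small. Then $\A_n=B\otimes I_n$ and
$\omega_n(F)\le\epsilon$. The test function $\dist(\cdot,\spec B)$ gives
$W(\mu_n,\mu_F)\ge2\epsilon/\pi$. For $\epsilon=n^{-\alpha}$, the symbols
$F^\sharp$ stay bounded in the $\alpha$-H\"older norm. So (c) is optimal up to the
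logarithms, and the H\"older case of (d) is optimal as a uniform bound.

\subsection{The endpoint $p=1$}

The next example rests on the classical unboundedness of the conjugate function in
$L^1$.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Padding with zeros, we may assume that $k=2$. Let $b$ be the Fej\'er kernel and
$a$ its conjugate, that is, the real functions with
\[
b+\ii a=1+2\sum_{j=1}^{n-1}(1-j/n)e^{\ii j\theta}.
\]
Let $\chi$ be the indicator function of $\{\sin2n\theta>0\}$, and put
\[
F=\begin{bmatrix}a&2\chi b\\-2(1-\chi)b&a\end{bmatrix}.
\]
This symbol satisfies (T) and has the double eigenvalue $a(\theta)$. The
frequencies of $(2\chi-1)b$ exceed $n$ in modulus, so
$T_n(2\chi b)=T_n(2(1-\chi)b)=T_n(b)$. Hence $\A_n$ is similar to
$T_n(a+\ii b)\oplus T_n(a-\ii b)$. Both summands are triangular, with diagonal
entries $\ii$ and $-\ii$ respectively. Testing with $\varphi(z)=|z|$ gives
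$W(\mu_n,\mu_F)\ge\|a\|_1-1$.

We have $\|b\|_1=1$ and $a'=n(b-b*b)$. Thus $\|F\|_1\le\|a\|_1+2$ and
$\omega_n(F)\le\|a'\|_1/n+4\le6$. The proposed inequality would therefore keep
$\|a\|_1$ bounded in $n$. But integrating $a$ against the sign of $\theta$ gives
\[
\|a\|_1\ge\frac4\pi\sum_{j<n,\ j\text{ odd}}\frac{1-j/n}j\to\infty .\qedhere
\]
\end{proof}

\subsection{The test cases of Adriani and Tento}

Four symbols are examined numerically in the spectral tests of
\cite[Section 4]{AT}. The first satisfies (P) and has bounded variation, so
$\omega_n(F)=O(1/n)$. Theorem~\ref{thm:main}(c) gives
\[
\sum_j|\im\lambda_j(\A_n)|=O(\log n),\qquad W(\mu_n,\mu_F)=O(\log^2n/n).
\]
In the other three, some off-diagonal functions vanish, and in the last one
$f_{2,3}=\theta\,\mathbf 1_{[0,\pi]}$ vanishes on half of the circle. All three
satisfy (T), and their $F^\sharp$ has bounded variation. By
Theorem~\ref{thm:main}(d), the Wasserstein error is $O(n^{-\alpha})$ for every
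$\alpha<1$. The same bound holds for the mean of $|\im\lambda_j(\A_n)|$, since
$\mu_F$ is carried by $\R$.

\section{Conclusions}\label{sec:end}

For symbols in $L^p$, $p>1$, we have found the optimal power of the modulus of
continuity in the error of the spectral distribution. It is $1/k$ under (R) and
$1/2$ under (T). Under (P) it is $1$, up to logarithms. The following questions
are not answered here.
\begin{enumerate}
\item For symbols that satisfy (T) and are only integrable, we obtain the exponent
$1/k$ of Theorem~\ref{thm:main}(b). We do not know whether that statement holds
with the exponent $1/2$.
\item We have not determined the optimal powers of the logarithm in
Theorem~\ref{thm:main}(c), nor the exact rate in (d) for bounded variation.
\item Our estimates are averages over the spectrum. They do not account for the
decay of the \emph{largest} imaginary part reported in \cite{AT} for the last test
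case.
\item The windows of Lemma~\ref{lem:windows} are localized in position as well as
in frequency. It would be natural to look for analogous rates for
variable-coefficient (GLT) blocks.
\end{enumerate}

\end{document}
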